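\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{One Representative Scenario Is Asymptotically Optimal for Min-Max Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust combinatorial problem with $n$ items and $N$ scenarios can be approximated within a factor $N$ by solving the nominal problem for one representative scenario. For the min-max objective, Goerigk observed that the dimension of the problem also yields a guarantee, however many scenarios there are. His method does not apply to min-max regret. We ask what the dimension is worth for regret, if an algorithm may solve nominal problems with costs of its choice.

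A single scenario, found by linear programming, gives the ratio $\min\{N,n+1\}$. We prove that this is asymptotically optimal, including the leading constant. For every $2\le N\le(1-\varepsilon)n$, any ratio below $N$ requires $2^{\Omega(n)}$ nominal problems, even for adaptive randomized algorithms. A ratio of $o(n)$ requires $2^{(1-o(1))n}$ nominal problems, which is essentially complete enumeration. The min-max objective behaves differently: its threshold is $\sqrt n$, and $2^{\varepsilon n}$ nominal problems give a constant ratio.
\end{abstract}

\textbf{Keywords:} robust optimization; min-max regret; approximation algorithms; oracle complexity

\section{Introduction}

Let $\X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial problem, and let $\cU=\{\pmb c^1,\dots,\pmb c^N\}$ be a set of nonnegative cost scenarios. We write $\pmb x(\pmb c)$ for a minimizer of the nominal problem $\min_{\pmb x\in\X}\pmb c\pmb x$. The two standard robust counterparts are
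\[ \min_{\pmb x\in\X}\max_{i\in[N]}\pmb c^i\pmb x \tag{\textsc{MinMax}} \]
and
\[ \min_{\pmb x\in\X}\max_{i\in[N]}\bigl(\pmb c^i\pmb x-\pmb c^i\pmb x(\pmb c^i)\bigr). \tag{\textsc{MinMax Regret}} \]
General approximation methods replace $\cU$ by one representative scenario $\pmb c$ and return $\pmb x(\pmb c)$. The usual choices are the average of the scenarios (the midpoint) and their element-wise maximum. With $|X|=\max_{\pmb x\in\X}\sum_j x_j$, the following guarantees are known.

\begin{theorem}[see \cite{ABV}]\label{th:mid}
The midpoint scenario gives an $N$-approximation for both \textsc{MinMax} and \textsc{MinMax Regret}.
\end{theorem}

\begin{theorem}[Goerigk \cite{G}]\label{th:wc}
The element-wise worst-case scenario gives a $|X|$-approximation for \textsc{MinMax}.
\end{theorem}

Goerigk concludes from Theorem~\ref{th:wc} that approximability depends on the dimension as well as on $N$. He also recalls that the element-wise worst case fails for regret. This suggests the question we study: \emph{which guarantee for \textsc{MinMax Regret} can a general method obtain from the dimension, and does it help to solve many representative scenarios instead of one?}

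Later work on representative scenarios optimizes the guarantee for a given uncertainty set \cite{GK,FGK}. Chassein and Goerigk \cite{CG} obtain the ratio $\varepsilon N$, also for regret, but they need an approximation algorithm for robust problems with a constant number of scenarios. Elbassioni \cite{E} gives black-box reductions with square-root guarantees for the min-max objective. Conde \cite{C} bounds the regret of a scenario through the symmetry of the uncertainty set about it. On the negative side, the factor $N$ is tight for the midpoint method \cite{ABV} and for the convex relaxation of the regret problem \cite{MJC}. These examples do not restrict other algorithms. The closest earlier work is by Buchheim \cite{B}, who proves unconditionally that robust optimization needs exponentially many calls to a nominal oracle, and who also excludes approximation algorithms in his setting. In our setting Theorem~\ref{th:mid} always provides an approximation, so the task is to locate the best ratio.

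We answer the question as follows. Section~\ref{sec:lp} records that one scenario gives the ratio $\min\{N,n+1\}$ for regret. Our main results, in Sections~\ref{sec:hide} and~\ref{sec:main}, are matching lower bounds. For $2\le N\le(1-\varepsilon)n$, any improvement over the factor $N$ costs $\exp(\Omega(\varepsilon^6n))$ nominal problems (Theorem~\ref{th:A}). This holds even if $|X|\le\varepsilon n$, so Theorem~\ref{th:wc} has no counterpart for regret. If $N$ is a sufficiently small multiple of $n$, the cost rises to $2^{(1-\varepsilon)n}$ (Theorem~\ref{th:B}). Section~\ref{sec:mm} gives the comparison with \textsc{MinMax}, and Table~\ref{tab} summarizes the outcome.

\begin{table}[htb]
\centering
\begin{tabular}{l|cc}
nominal problems solved & \textsc{MinMax} & \textsc{MinMax Regret}\\
\hline
one & $(1+o(1))\sqrt n$ & $(1+o(1))n$\\
polynomially many & $(1+o(1))\sqrt n$ & $(1+o(1))n$\\
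$2^{\delta n}$, for any fixed $0<\delta<1$ & $O(1)$ & $\Theta(n)$
\end{tabular}
\caption{Best approximation ratio of a general method, as a function of $n$.}\label{tab}
\end{table}

\section{Scenario construction for regret}\label{sec:lp}

Throughout, $OPT$ and $\pmb x^*$ denote the optimal value and an optimal solution of the robust problem at hand. We first make the notion of a general method precise.

\begin{definition}
An \emph{oracle algorithm} is given $\cU$, and accesses $\X$ only through calls to an oracle that returns some minimizer of $\pmb w\pmb x$ over $\X$ for a requested $\pmb w\in\R^n$. It \emph{beats} $\rho$ on $\cU$ if, for every $\X$ with $OPT>0$ and every such oracle, it returns with probability at least $1/2$ a feasible solution of value less than $\rho\cdot OPT$.
\end{definition}

Only oracle calls are counted. They may be adaptive, and $\pmb w$ may have negative entries. In particular, an algorithm can fix variables and test membership in $\X$.

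The linear program of \cite{G}, in its basic form, looks for $\pmb c\in conv(\cU)$ such that $\pmb c-t\pmb c^i$ is nonnegative for every $i$. For regret, we require this remainder to lie in $(1-t)\,conv(\cU)$:
\begin{align}
\max\ & t \label{lp0}\\
\text{s.t. } & \pmb c=t\pmb c^i+\sum_{l\in[N]}\mu_{il}\pmb c^l && \forall i\in[N]\\
& t+\sum_{l\in[N]}\mu_{il}=1 && \forall i\in[N]\\
& t\ge0,\ \mu_{il}\ge0 && \forall i,l\in[N] \label{lp1}
\end{align}
Its solution is a point of maximal symmetry of $conv(\cU)$. The first part of the next theorem is thus Conde's approach \cite{C} combined with Minkowski's bound on the symmetry of a convex set (see \cite{BF}). We include a proof for completeness.

\begin{theorem}\label{th:ub}
If $(t^*,\pmb c^*)$ is optimal for (\ref{lp0}--\ref{lp1}), then $\pmb x(\pmb c^*)$ is a $1/t^*$-approximation for \textsc{MinMax Regret}, and $1/t^*\le\min\{N,n+1\}$. For $0\le k\le n$, the ratio $n-k+1$ can be reached with $2^k+N$ oracle calls.
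\end{theorem}
\begin{proof}
Let $r_l(\cdot)\ge0$ be the regret in scenario $l$, and let $\pmb x=\pmb x(\pmb c^*)$. From $\pmb c^*\pmb x\le\pmb c^*\pmb x^*$ we get, for every $i$,
\[ t^*r_i(\pmb x)\le t^*r_i(\pmb x)+\sum_l\mu_{il}r_l(\pmb x)\le t^*r_i(\pmb x^*)+\sum_l\mu_{il}r_l(\pmb x^*)\le OPT. \]
Let $d\le\min\{N-1,n\}$ be the dimension of the affine hull of $\cU$, and let $t=1/(d+1)$. The convex sets $t\pmb c^i+(1-t)\,conv(\cU)$ lie in this hull. Any $d+1$ of them contain the average of the corresponding scenarios. By Helly's theorem all of them have a common point, so $t^*\ge 1/(d+1)$.

For the last claim, compute $\pmb c^*$ from the last $n-k$ coordinates of the scenarios. Minimize it once for each assignment of the first $k$ variables, enforced by large weights. When the assignment agrees with $\pmb x^*$, the differences $r_l(\pmb x)-r_l(\pmb x^*)$ involve only the last $n-k$ coordinates, and the argument above applies. Another $N$ calls let us evaluate regrets and select the best solution found.
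\end{proof}

\section{Instance construction based on hidden solutions}\label{sec:hide}

Our lower bounds use feasible sets $\cD\cup\{\pmb h\}$. Here $\cD$ is a known set of poor solutions, and $\pmb h$ is one good solution from a set $\cH$ of candidates. We say that $\pmb w$ \emph{exposes} $\pmb h$ if $\pmb w\pmb h<\min_{\pmb x\in\cD}\pmb w\pmb x$. The first lemma is the standard argument for a hidden solution.

\begin{lemma}\label{lem:hide}
Let $\cD,\cH\subseteq\{0,1\}^n$ be disjoint and nonempty, and suppose that every $\pmb w$ exposes at most $\beta|\cH|$ candidates. For every oracle algorithm with at most $M$ calls, there are $\pmb h\in\cH$ and an oracle for $\cD\cup\{\pmb h\}$ with which it returns $\pmb h$ with probability at most $(M+1)\beta$.
\end{lemma}
\begin{proof}
The oracle returns $\pmb h$ if it is exposed, and otherwise the lexicographically first minimizer over $\cD$. Fix the random choices of the algorithm, and run it for at most $M$ calls with answers from $\cD$ only. The run on $\cD\cup\{\pmb h\}$ is identical unless one of these calls exposes $\pmb h$. Hence the algorithm succeeds for at most $M\beta|\cH|+1$ candidates. Since $\pmb 1-2\pmb h$ exposes $\pmb h$, we have $\beta|\cH|\ge1$. Averaging over the random choices and over $\cH$ gives the claim.
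\end{proof}

Next we create a gap of exactly $N$. Unit vectors are written $\pmb e_i$, and indices of unit vectors in $\R^N$ are read modulo $N$.

\begin{lemma}\label{lem:cycle}
Let $N\ge2$, $A\in\mathbb Q^{N\times n}$, $\pmb b\in\mathbb Q^N$ and $p\in\mathbb N$. Suppose that all sets
\begin{equation}\label{eq:D}
\cD_i=\{\pmb x\in\{0,1\}^n:\ \pmb 1\pmb x=p,\ A\pmb x=\pmb b+\pmb e_i-\pmb e_{i+1}\},\qquad i\in[N],
\end{equation}
are nonempty, and let $\cD$ be their union. Then there are $N$ nonnegative scenarios with the following property. If $\pmb h\in\{0,1\}^n$ satisfies $\pmb 1\pmb h=p$ and $A\pmb h=\pmb b$, then in $\X=\cD\cup\{\pmb h\}$ the maximum regret of $\pmb h$ is $1$, and that of every other solution is $N$.
\end{lemma}
\begin{proof}
Let $A_l$ be the $l$th row of $A$. For $k\in[N]$ put
\[ \pmb c^k=\Lambda\pmb 1+\sum_{l\in[N]}\bigl((l-k-1)\bmod N\bigr)A_l, \]
where $\Lambda$ is large enough to make all entries nonnegative. For $\pmb x\in\cD_i$,
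\[ \pmb c^k\pmb x-\pmb c^k\pmb h=\bigl((i-k-1)\bmod N\bigr)-\bigl((i-k)\bmod N\bigr)=\begin{cases}N-1&\text{if }i=k,\\-1&\text{otherwise.}\end{cases} \]
The optimal value in scenario $k$ is therefore $\pmb c^k\pmb h-1$, and the claim follows.
\end{proof}

\begin{example}
Take three pairs of items. Let $A\pmb x$ count the chosen items in each pair, and let $\pmb b=(1,1,1)$ and $p=3$. With $\Lambda=0$, the scenarios are
\[ \pmb c^1=(2,2,0,0,1,1),\qquad\pmb c^2=(1,1,2,2,0,0),\qquad\pmb c^3=(0,0,1,1,2,2). \]
A candidate takes one item from each pair and costs $3$ in every scenario. A solution in $\cD_i$ costs $5$ in scenario $i$ and $2$ in the others. The maximum regrets are $1$ and $3$.

The candidates are badly hidden, however. The vector $\pmb c^2+(-2,2,0,0,0,0)$ exposes half of them, namely those containing item $1$. Guessing the choice in one pair is enough to rule out two of the classes $\cD_i$.
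\end{example}

To hide the candidates, every class must stay reachable after many variables have been fixed. We therefore need an erasure code over the reals. Its redundancy has to be small, since $N$ should be close to $n$. Its decoding vectors have to be \emph{ternary}, that is, with entries in $\{-1,0,1\}$, since they will be added to binary solutions. The proof below combines two familiar tools for expander graphs, closure \cite{AR} and unique neighbours \cite{SS,BMRV}.

\begin{lemma}\label{lem:code}
There is a constant $0<\alpha\le1/2400$ such that, for all integers $q\ge2$ and $m\ge1$, some subspace $V\subseteq\R^m$ spanned by at most $m/q$ binary vectors has the following property. For every $S\subseteq[m]$ with $|S|\le\alpha m/q^3$ and every $j\in[m]$, there is a ternary vector $\pmb y(j,S)\in\pmb e_j+V$ that vanishes on $S$. It equals $\pmb e_j$ if $j\notin S$, and it has at most $224q|S|$ nonzero entries if $j\in S$.
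\end{lemma}
\begin{proof}
Define $\alpha$ by $5\alpha=(384e)^{-2}28^{-3}$. We may assume $\alpha m/q^3\ge1$, as otherwise $V=\{\pmb 0\}$ works.

\emph{The graph.} Take left vertices $[m]$ and $r=\lfloor m/(2q)\rfloor\ge m/(4q)$ right vertices. Each left vertex independently chooses seven distinct random neighbours. Write $\Gamma(T)$ for the neighbourhood of $T\subseteq[m]$. We claim that with positive probability
\begin{equation}\label{eq:exp}
|\Gamma(T)|\ge\tfrac{11}{2}|T|\qquad\text{whenever }|T|\le5\alpha m/q^3.
\end{equation}
Reveal the $7t$ choices of a set of size $t$ one at a time. Each repeats an earlier choice with conditional probability at most $7t/r\le28qt/m<1$. A violation needs more than $3t/2$ repetitions. So \eqref{eq:exp} fails with probability at most
\[ \sum_{1\le t\le5\alpha m/q^3}\Bigl(\frac{em}{t}\Bigr)^t2^{7t}\Bigl(\frac{28qt}{m}\Bigr)^{3t/2}\le\sum_{t\ge1}\bigl(128e\cdot28^{3/2}\sqrt{5\alpha}\bigr)^t=\sum_{t\ge1}3^{-t}<1. \]
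Fix a graph satisfying \eqref{eq:exp}. Split each right vertex into as few vertices of degree at most $14q$ as possible. This preserves \eqref{eq:exp} and leaves at most $r+7m/(14q)\le m/q$ right vertices. Let $V$ be spanned by the indicator vectors of their neighbourhoods.

\emph{Closure.} Let $j\in S$. Start with $T=S$, and add left vertices to $T$ one at a time, as long as some vertex outside $T$ has at least two neighbours in $\Gamma(T)$. Throughout, $|\Gamma(T)|\le7|S|+5(|T|-|S|)$. At $|T|=4|S|+1\le 5|S|$ this would contradict \eqref{eq:exp}. The process therefore stops with $|T|\le4|S|$, and then every left vertex outside $T$ has at most one neighbour in $\Gamma(T)$.

\emph{Unique neighbours.} For nonempty $T'\subseteq T$, at least $2|\Gamma(T')|-7|T'|\ge4|T'|$ right vertices have exactly one neighbour in $T'$. So some vertex of $T'$ has four neighbours that it shares with no other vertex of $T'$. Removing such vertices repeatedly and reversing the order, we list $T$ so that each vertex has four designated neighbours that are not adjacent to any earlier vertex.

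Give every right vertex the value $0$, and process $T$ in this order. At each vertex, reset its designated neighbours to values in $\{-1,0,1\}$ so that its seven neighbours sum to $1$ if the vertex is $j$, and to $0$ otherwise. This is possible because the other three neighbours sum to an integer in $[-3,3]$. It does not change the sums at earlier vertices.

Let $\pmb v\in V$ be the final vector of neighbour sums. It agrees with $\pmb e_j$ on $T$, and it is ternary outside $T$ by the closure property. At most $4|T|\le16|S|$ right vertices have nonzero values, so $\pmb v$ has at most $224q|S|$ nonzero entries. Take $\pmb y(j,S)=\pmb e_j-\pmb v$.
\end{proof}

\section{On the number of nominal problems}\label{sec:main}

Both lower bounds rest on an averaging argument. We find ternary vectors $\pmb z^k$ that sum to zero, and candidates $\pmb h^k$ with $\pmb h^k+\pmb z^k\in\cD$. For any costs, the best solution in $\cD$ is then at least as cheap as the average of the $\pmb h^k$. The hiding sets of Kaibel and Weltge \cite{KW} use convexity in a similar way.

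\begin{theorem}\label{th:A}
There are constants $c_0,C_0>0$ with the following property. Let $0<\varepsilon<1$, $n\ge C_0\varepsilon^{-6}$ and $2\le N\le(1-\varepsilon)n$. Then there is a set $\cU$ of $N$ scenarios on which every oracle algorithm that beats $N$ for \textsc{MinMax Regret} needs at least $\exp(c_0\varepsilon^6n)$ calls. This remains true under the promise that all feasible solutions have the same number $p\le\varepsilon n$ of items.
\end{theorem}
\begin{proof}
Put $q=\lceil3/\varepsilon\rceil$, $m=\lfloor n/(3q^2)\rfloor$ and $s=\lfloor\alpha m/q^3\rfloor$. If $C_0$ is large, then $n\ge3q^3$, $s\ge8q$ and $s/q=\Omega(\varepsilon^6n)$.

\emph{Candidates.} Arrange $3mq^2$ items in $3m$ rows of length $q^2$. Divide the rows into three groups of $m$ rows, and divide the columns into $q$ \emph{bundles} of size $q$. A candidate $\pmb h\in\cH$ consists of one bundle in each row, so it has $p=3mq\le\varepsilon n$ items. Any remaining items get zero columns in $A$, and all solutions constructed below omit them.

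Call $\pmb e_a-\pmb e_{a'}\in\R^{q^2}$ a \emph{move} if $a$ and $a'$ lie in different bundles. The negative of a move is a move. Adding $\pmb e_a-\pmb e_{a'}$ to the bundle that contains $a'$ gives a binary vector with $q$ ones.

\emph{The matrix $A$.} Let $V_0\subseteq\R^{q^2}$ be spanned by the indicator vectors of the bundles. The moves span all vectors with sum zero, so some set $F$ of $q^2-q$ moves is a basis of $\R^{q^2}/V_0$. Let $V\subseteq\R^{3m}$ be the direct sum of three copies of the space from Lemma~\ref{lem:code}, one for each group. Choose $J\subseteq[3m]$ so that the $\pmb e_j$, $j\in J$, are a basis of $\R^{3m}/V$. We write $\pmb y\otimes\pmb f$ for the array whose $j$th row is $y_j\pmb f$. The arrays $\pmb e_j\otimes\pmb f$ with $(j,\pmb f)\in J\times F$ are then linearly independent modulo
\[ W=V\otimes\R^{q^2}+\R^{3m}\otimes V_0. \]
Each group accounts for the same number $\kappa\ge m(q-1)^2$ of these pairs, and
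\[ 3\kappa\ge(n-3q^2)(1-1/q)^2\ge n(1-1/q)^3\ge(1-\varepsilon)n\ge N. \]

Let $\ell$ be the largest multiple of $N$ with $\ell\le3\kappa$, so that $\ell\ge3\kappa/2$. Colour a cycle of length $\ell$ by $1,2,3,1,2,3,\dots$, changing the last colour to $2$ if $\ell\equiv1\pmod 3$. Neighbours have different colours, and each colour occurs at most $\kappa$ times. We can therefore choose distinct pairs $(j_k,\pmb f^k)\in J\times F$, with $k$ read modulo $\ell$, such that $j_k$ and $j_{k+1}$ always lie in different groups. By linear independence, there is a rational matrix $A$ with $N$ rows that vanishes on $W$ and satisfies
\[ A(\pmb e_{j_k}\otimes\pmb f^k)=\pmb e_{k\bmod N}\qquad\text{for all }k. \]
Since $\cH\subseteq W$, all candidates satisfy $A\pmb h=\pmb 0$. Define $\cD$ by \eqref{eq:D} with $\pmb b=\pmb 0$.

\emph{Cheap solutions in $\cD$.} Fix $\pmb w\in\R^n$. Let $\pmb h^\circ$ consist of a cheapest bundle in every row. Let $\Delta_j$ be the difference between the largest and the smallest bundle cost in row $j$. Let $S$ consist of $s$ rows with the largest $\Delta_j$, and put $\theta=\min_{j\in S}\Delta_j$.

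Apply Lemma~\ref{lem:code} within the group of $j_k$, to the index $j_k$ and the part of $S$ in that group. This gives a ternary vector $\pmb y^k\in\pmb e_{j_k}+V$ that is supported in the group and vanishes on $S$. Put
\[ \pmb z^k=\pmb y^k\otimes\pmb f^k-\pmb y^{k+1}\otimes\pmb f^{k+1}. \]
Then $\sum_k\pmb z^k=\pmb 0$ and $A\pmb z^k=\pmb e_k-\pmb e_{k+1}$. The two terms of $\pmb z^k$ use different groups, so every nonzero row of $\pmb z^k$ is a move. Obtain $\pmb h^k$ from $\pmb h^\circ$ by switching, in each such row, to the bundle containing the negative entry of the move. Then $\pmb h^k+\pmb z^k\in\cD_i$ for $i\equiv k\pmod N$. In particular, all classes are nonempty.

Let $\sigma_k$ be the number of nonzero entries of $\pmb y^k$. The switched rows lie outside $S$, so $\pmb w\pmb h^k\le\pmb w\pmb h^\circ+\theta(\sigma_k+\sigma_{k+1})$. At most $sq(q-1)$ indices $k$ have $j_k\in S$. These satisfy $\sigma_k\le224qs$, and all others have $\sigma_k=1$. With $\ell\ge\frac32m(q-1)^2$ we get
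\[ \frac2\ell\sum_k\sigma_k\le2+\frac{448\,s^2q^2(q-1)}{\ell}\le2+\frac{600\,qs^2}{m}\le\frac{s}{2q}, \]
where the last step uses $s\ge8q$ and $s\le m/(2400q^3)$. Consequently,
\begin{equation}\label{eq:cheap}
\min_{\pmb x\in\cD}\pmb w\pmb x\le\frac1\ell\sum_k\pmb w(\pmb h^k+\pmb z^k)=\frac1\ell\sum_k\pmb w\pmb h^k\le\pmb w\pmb h^\circ+\frac{\theta s}{2q}.
\end{equation}

\emph{Few candidates are exposed.} Mark one most expensive bundle in each row of $S$. Let $Z$ count the marked bundles in a uniformly random candidate $\pmb h$. Then $Z$ is binomial with parameters $s$ and $1/q$, and $\pmb w\pmb h\ge\pmb w\pmb h^\circ+\theta Z$. By \eqref{eq:cheap}, $\pmb h$ can be exposed only if $Z<s/(2q)$. By Chernoff's bound, this has probability at most $\beta=\exp(-s/(8q))$.

Take $\cU$ from Lemma~\ref{lem:cycle}. An algorithm that beats $N$ must return the hidden candidate with probability at least $1/2$. By Lemma~\ref{lem:hide}, it needs at least $1/(2\beta)-1$ calls, which is at least $\exp(c_0\varepsilon^6n)$ for suitable constants.
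\end{proof}

As an illustration, take $\varepsilon=n^{-1/7}$. Polynomially many calls cannot beat $\lfloor n-n^{6/7}\rfloor$, even if $|X|\le n^{6/7}$. So no general method with polynomially many calls has a regret guarantee of $O(|X|)$, or even $o(|X|^{7/6})$.

For fixed $0<\rho<1$, Theorems~\ref{th:ub} and~\ref{th:A} show that the ratio $\rho n$ costs exponentially many calls, and that about $2^{(1-\rho)n}$ suffice. We now show that the base of the exponential must tend to $2$ as $\rho\to0$. This needs far more candidates, and a code that tolerates the erasure of almost all items. We obtain it by spreading the code of Lemma~\ref{lem:code} over blocks, as in the distance amplification of Alon et al.~\cite{ABNNR}.

Let $H_2$ be the binary entropy function. We use the Sauer--Shelah lemma \cite{Sa,Sh}: if $\mathcal G\subseteq\{0,1\}^n$ has more than $\sum_{k<r}\binom nk$ elements, then there is a set of $r$ coordinates on which $\mathcal G$ shows all $2^r$ patterns.

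\begin{theorem}\label{th:B}
For every $0<\varepsilon<1$ there is $\gamma>0$ with the following property. For all sufficiently large $n$ and all $2\le N\le\gamma n$, there is a set $\cU$ of $N$ scenarios on which every oracle algorithm that beats $N$ for \textsc{MinMax Regret} needs at least $2^{(1-\varepsilon)n}$ calls.
\end{theorem}
\begin{proof}
Choose $0<\eta<1/8$ with $H_2(4\eta)\le\varepsilon/4$, and put
\[ \delta=\alpha/8,\qquad K=\lceil5/\eta\rceil,\qquad L=\lceil3/(\eta\delta)\rceil,\qquad Q=K!. \]
Choose an integer $C\ge4LQ/\eta$ so large that $L\log_2(K^{L+1}C+1)\le\varepsilon K^LC/8$. These numbers depend only on $\varepsilon$. Let $m=\lfloor n/(K^LC)\rfloor$ and $\gamma=1/(4K^LC)$, so that $N\le m/2$.

\emph{The instance.} There are $m$ blocks. Each block contains $C$ items for every grid point $\pmb g\in[K]^L$. This uses $n'=mK^LC=n-O(1)$ items, and the others are ignored as before.

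Fix a map $\phi:[m]\times[L]\to[m]$ such that, for every set $I$ of at least $\eta m/2$ blocks, the image $\phi(I\times[L])$ misses at most $\delta m$ indices. A uniformly random map fails with probability at most $4^m(1-\delta)^{L\eta m/2}\le(4e^{-3/2})^m<1$, so such a map exists. Let $B$ be the matrix with $m$ rows in which an item of block $u$ at grid point $\pmb g$ has the column $\sum_{a\in[L]}g_a\pmb e_{\phi(u,a)}$.

Take $V\subseteq\R^m$ from Lemma~\ref{lem:code} with $q=2$. Choose $\pmb e_{j_1},\dots,\pmb e_{j_N}$ linearly independent modulo $V$. Let $P\in\mathbb Q^{N\times m}$ vanish on $V$ and satisfy $P\pmb e_{j_i}=\pmb e_i$ for all $i$. Put $A=PB/Q$.

For binary $\pmb x$, the vector $B\pmb x$ is determined by the sum of the chosen grid points in each block. These are $Lm$ integers between $0$ and $K^{L+1}C$. So $(\pmb 1\pmb x,A\pmb x)$ takes at most $(n+1)2^{\varepsilon n/8}\le2^{\varepsilon n/4}$ values on $\{0,1\}^{n'}$. Let $(p,\pmb b)$ be a most frequent value, and let $\cH$ be its preimage. Then $|\cH|\ge2^{n'-\varepsilon n/4}$. Define $\cD$ by \eqref{eq:D}.

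\emph{Decoding from few items.} Let $R$ be a set of at least $\eta n'$ of the items in the blocks, and let $i\in[N]$. We claim that some ternary vector $\pmb\zeta$ supported in $R$ satisfies $\pmb 1\pmb\zeta=0$ and $A\pmb\zeta=\pmb e_i$.

Let $I$ be the set of blocks in which at least a fraction $\eta/2$ of the items lie in $R$. Then $|I|\ge\eta m/2$. In a block $u\in I$, call a grid point \emph{rich} if at least $LQ$ of its items lie in $R$. The other points contribute at most $LQK^L\le\eta K^LC/4$ items of $R$. Hence there are at least $\eta K^L/4>K^{L-1}$ rich points.

For each direction $a\in[L]$, two rich points therefore have the form $\pmb g$ and $\pmb g+t\pmb e_a$ with $1\le t<K$. Put $-1$ on $Q/t$ items of $R$ at the first point, and $+1$ on $Q/t$ items of $R$ at the second. The resulting vector $\pmb\zeta^{u,a}$ has sum zero and satisfies $B\pmb\zeta^{u,a}=Q\pmb e_{\phi(u,a)}$. By richness, these vectors can all be chosen with disjoint supports.

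The set $S=[m]\setminus\phi(I\times[L])$ has size at most $\alpha m/8$, so Lemma~\ref{lem:code} provides $\pmb y=\pmb y(j_i,S)$. For each $j\notin S$ choose one pair $(u_j,a_j)\in I\times[L]$ with $\phi(u_j,a_j)=j$. Then $\pmb\zeta=\sum_{j\notin S}y_j\pmb\zeta^{u_j,a_j}$ is ternary, has sum zero, and satisfies $A\pmb\zeta=P\pmb y=\pmb e_i$. This proves the claim.

\emph{Few candidates are exposed.} Let $\mathcal G\subseteq\cH$ have more than $2^{\varepsilon n/4}$ elements. For $r=3\lceil\eta n'\rceil\le4\eta n'$ we have $\sum_{k<r}\binom{n'}{k}\le2^{H_2(4\eta)n'}\le2^{\varepsilon n/4}$. So $\mathcal G$ shows all patterns on some set of $r$ items. Split this set into three equal parts. Assign a part to each $i\in[N]$ so that cyclically consecutive indices get different parts.

By the claim, there are ternary vectors $\pmb\zeta^i$ with sum zero and $A\pmb\zeta^i=\pmb e_i$, each supported in its assigned part. The vectors $\pmb z^i=\pmb\zeta^i-\pmb\zeta^{i+1}$ are ternary and add up to $\pmb 0$. Choose $\pmb h^i\in\mathcal G$ with ones where $\pmb z^i$ is negative and zeros where it is positive. Then
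\[ \pmb h^i+\pmb z^i\in\cD_i\quad\text{for all }i,\qquad\text{and}\qquad\sum_i(\pmb h^i+\pmb z^i)=\sum_i\pmb h^i. \]
Hence no $\pmb w$ exposes all of $\mathcal G$. Taking $\mathcal G=\cH$ also shows that all classes are nonempty.

Lemmas~\ref{lem:hide} and~\ref{lem:cycle} now apply with $\beta=2^{\varepsilon n/2-n'}$. Beating $N$ takes at least $1/(2\beta)-1\ge2^{(1-\varepsilon)n}$ calls.
\end{proof}

In both theorems, $A$ can be obtained by solving linear systems with small integer coefficients, so the scenarios have encoding length polynomial in $n$. The optimal values of the individual scenarios do not depend on the hidden candidate. The bounds therefore persist if these values are given to the algorithm.

\section{On the min-max objective}\label{sec:mm}

We now complete Table~\ref{tab}. Part (i) below is an application of the ellipsoidal approximation of set functions due to Goemans et al.~\cite{GHIM} and Balcan et al.~\cite{BCIW}. Parts (ii) and (iii) show what further oracle calls can add.

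\begin{theorem}\label{th:mm}
The following statements hold for \textsc{MinMax}.
\begin{enumerate}
\item[(i)] There is a scenario, depending only on $\cU$, that gives a $\sqrt n$-approximation.
\item[(ii)] Let $\varepsilon>0$ and $N=\lfloor\sqrt n\rfloor$, and let $k$ be an integer with $2\le k\le(1-\varepsilon)N$. On some set of $N$ scenarios, beating $k$ takes at least $\frac12\exp(\varepsilon^2N/6)-1$ calls.
\item[(iii)] For every integer $r\ge2$, the ratio $r+1$ can be reached with at most $(r+1)2^{H_2(1/r)n}$ calls.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Items that cost zero in all scenarios get weight zero and are left out of the sums below. Square every entry of every scenario, and let $\pmb w$ maximize $\sum_j\log w_j$ over the convex hull of the squared scenarios. The first-order condition gives $\sum_j(c^i_j)^2/w_j\le n$ for all $i$. Also, $\pmb w\pmb x^*\le\max_i\sum_j(c^i_j)^2x^*_j\le OPT^2$. By the Cauchy--Schwarz inequality,
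\[ \pmb c^i\pmb x(\pmb w)\le\sqrt{n\cdot\pmb w\pmb x(\pmb w)}\le\sqrt{n\cdot\pmb w\pmb x^*}\le\sqrt n\cdot OPT. \]

(ii) Arrange $N^2$ items in $N$ rows of length $N$, and let $\pmb c^i$ be the indicator vector of row $i$. Let $\cH$ contain the sets that consist of one item from each row. Let $\cD$ contain all sets with at least $k$ items in some row. Their objective values are $1$ and at least $k$, respectively.

Since $\cD$ is closed under taking supersets, a candidate exposed by $\pmb w$ is also exposed by the positive part of $\pmb w$. So we may assume $\pmb w\ge\pmb 0$ and $\min_{\pmb x\in\cD}\pmb w\pmb x=1$. In a given row, truncate the weights at the level $\tau$, no larger than the $k$th smallest weight, at which the $k$ smallest truncated weights sum to $1$. Then $\tau\ge1/N$, and the other $N-k$ truncated weights equal $\tau$. A uniformly random truncated weight $Y\in[0,\tau]$ of this row thus has $\mathbb EY\ge1/N+\varepsilon\tau$. Let $\lambda=\varepsilon N/2$. Convexity and $1-e^{-x}\ge x/(1+x)$ give
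\[ -\ln\mathbb E e^{-\lambda Y}\ge\frac{\lambda\,\mathbb EY}{1+\lambda\tau}\ge\frac\varepsilon2\cdot\frac{1+\varepsilon N\tau}{1+\varepsilon N\tau/2}\ge\frac\varepsilon2+\frac{\varepsilon^2}6. \]
A random candidate is exposed only if its $N$ independent truncated weights sum to less than $1$. By Markov's inequality, this has probability at most $\exp(\lambda-N(\varepsilon/2+\varepsilon^2/6))=\exp(-\varepsilon^2N/6)$. Now apply Lemma~\ref{lem:hide}.

(iii) The function $f(T)=\max_i\sum_{j\in T}c^i_j$ is monotone and subadditive. Start with $P_0=\emptyset$. As long as possible, choose $T_l\subseteq[n]\setminus P_{l-1}$ of size $\lceil n/r\rceil$ with minimum $f(T_l)$, and put $P_l=P_{l-1}\cup T_l$. There are at most $r$ steps, and they need no oracle calls. For each $P_l$ and each set $Y$ of at most $n/r$ items, call the oracle with weight $0$ on $P_l\cup Y$ and weight $1$ elsewhere. Return the best solution found.

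Let $l$ be the first index such that $\pmb x^*$ has fewer than $\lceil n/r\rceil$ items outside $P_l$, and let $Y$ be the set of these items. Then $f(T_1),\dots,f(T_l)$ and $f(Y)$ are all at most $OPT$. The call for $P_l\cup Y$ returns a subset of this set, whose value is at most $(r+1)\,OPT$.
\end{proof}

\section{Conclusion}

Measured by the number of scenarios, \textsc{MinMax} and \textsc{MinMax Regret} have the same general guarantee. Measured by the dimension, their thresholds are $\sqrt n$ and $n$, and in each case one representative scenario reaches the threshold. For regret, the factor $N$ of the midpoint method cannot be improved at all with subexponentially many nominal problems, as long as $N\le(1-\varepsilon)n$.

These bounds concern methods that know the feasible set only through a nominal solver. They leave room for better algorithms on structured problems such as shortest path or selection. Two quantitative questions remain. One is the exact exponent of the number of calls needed for the regret ratio $\rho n$. We have shown that it is positive, is at most $1-\rho$, and tends to $1$ as $\rho\to0$. The other is whether polynomially many calls can give a regret guarantee that is polynomial in $|X|$. By Theorem~\ref{th:A}, its exponent would have to be at least $7/6$.

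\end{document}
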